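# Hilbert Space Embeddings of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel spectral algorithm for hidden Markov models keeps the top $N$ singular vectors of a covariance operator. When the hidden state is continuous, this operator typically has infinite rank. We ask whether the algorithm approaches the Kalman filter as $N$ grows, given a Gaussian kernel and the exact moments of a stationary, nondegenerate, one-step observable linear Gaussian system. The answer depends on the order in which singular vectors are kept. Ordering them by polynomial degree always works: for a $d$-dimensional state, rank $O(\log^d(t/\epsilon))$ gives accuracy $\epsilon$ over $t$ steps with high probability. The unmodified algorithm achieves the same if the kernel is widened exponentially with the degree. With a fixed kernel, however, it can fail. Under two explicit conditions on the autocovariances, there is an open set of kernels for which the prediction after any two observations becomes orthogonal to the truth as $N\to\infty$. For reversible systems with independent noises, convergence holds for all Gaussian kernels exactly when the transition matrix is definite.

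## 1. Introduction

Song et al. (2010) extended the spectral algorithm of Hsu et al. (2009) to any observation space that carries a kernel. Their method represents predictive distributions as points in a Hilbert space, projects these points onto $N$ singular vectors, and updates them with observable operators. In experiments on robot video and inertial data, it predicted better than learned linear dynamical systems (LDSs).

The analysis of this method requires the projection to lose no information about the hidden state. This is possible for a finite state space, but not for an LDS, where the relevant operator has infinite rank. One would expect a large enough $N$ to make up the difference. The simplest test of that expectation is an LDS with unlimited training data: does the embedded model converge to the Kalman filter?

Earlier work does not settle this question. Kulesza et al. (2014) showed that low-rank spectral learning can make large errors even when the discarded singular values are small. Their models have finitely many states, so the error disappears at full rank. Kulesza et al. (2015) bounded a weighted loss by the discarded singular values, using sufficiently large sets of statistics instead of triples. Hefny et al. (2015) analyzed ridge regression variants, including that of Boots et al. (2013), assuming that the operator to be learned is Hilbert–Schmidt. Hermite expansions are known to approximate filters when the model is given (Luo & Yau, 2013). There the basis is chosen by the analyst, while here it is chosen by the SVD.

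We compute the SVD exactly and find that the singular vectors are Gaussians times polynomials. Keeping all of them up to a given degree yields exponential convergence to the Kalman filter (Theorem 2). A sufficiently wide kernel makes this selection automatically (Corollary 3). With a fixed kernel, the singular values interleave different degrees, and the resulting series can diverge (Theorem 4). The failure occurs for one fixed system, at every large rank and for all observed values, and no normalization repairs it. It can be caused by a change in the units of the sensors. All of our results concern exact moments; we do not analyze sampling error.

## 2. Preliminaries

For $\alpha\in\mathbb N^d$ we write $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $q^\alpha=\prod_iq_i^{\alpha_i}$, and $[\xi^\alpha]$ extracts a Taylor coefficient. We use $\mathbb P$ for densities and $\top$ for adjoints. Positive constants $c,K$ depend only on the system and may change from line to line; $\asymp$ means equality up to such constants.

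### 2.1. Linear dynamical systems

We consider a stationary process with $H_t\in\mathbb R^d$ and $X_t\in\mathbb R^p$,

$$H_{t+1}=AH_t+\varepsilon_t,\qquad X_t=CH_t+\varepsilon_t' .$$

The pairs $(\varepsilon_t,\varepsilon'_t)$ are i.i.d. centered Gaussian with nonsingular joint covariance, and are independent of the initial state. We choose coordinates in which $H_t$ has the standard normal density $\pi$. Given $H_t=h$, the observation $X_t$ has law $\mathcal N(Ch,V)$. Given $H_{t+1}=h$, it has law $\mathcal N(\tilde Ch,\tilde V)$ for some $\tilde C$ and $\tilde V\succ0$.

Throughout, we assume *one-step observability*: $\mathbb E[X_{t+1}X_t^\top]=C\tilde C^\top$ has rank $d$. If only a block Hankel matrix has rank $d$, then non-overlapping blocks of observations form a system of this kind. This is why we allow the two noises to be correlated.

### 2.2. The kernel spectral algorithm

We use the kernel $k(x,x')=\exp(-\frac12(x-x')^\top D(x-x'))$ with $D\succ0$, feature map $\varphi$ and RKHS $\mathcal F$. The usual RBF kernel has $D=2sI$. A general $D$ amounts to using that kernel after a linear change of observation coordinates.

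The algorithm receives

$$\mu_1=\mathbb E[\varphi(X_1)],\qquad \mathcal C_{2,1}=\mathbb E[\varphi(X_2)\otimes\varphi(X_1)],\qquad \mathcal C_{3,x,1}=\mathbb P(x)\,\mathbb E[\varphi(X_3)\otimes\varphi(X_1)\mid X_2=x].$$

Let $(\sigma_\alpha,u_\alpha,v_\alpha)$ be the singular triples of $\mathcal C_{2,1}$, and let $\mathcal U$ have columns $u_\alpha$ for $\alpha$ in a finite set $\Lambda$. The learned model is

$$\beta_1=\mathcal U^\top\mu_1,\qquad \beta_\infty=\mathcal C_{2,1}(\mathcal U^\top\mathcal C_{2,1})^\dagger,\qquad \mathcal B_x=\mathcal U^\top\mathcal C_{3,x,1}(\mathcal U^\top\mathcal C_{2,1})^\dagger .$$

Its estimate of $\mu_{X_{t+1}|x_{1:t}}=\mathbb E[\varphi(X_{t+1})\mid x_{1:t}]$ is

$$\mu_t^\Lambda=\beta_\infty\mathcal B_{x_t}\cdots\mathcal B_{x_1}\beta_1/\mathbb P(x_{1:t}).$$

In practice this vector is known only up to a scalar, and we account for that below. The *unmodified algorithm* takes $\Lambda$ to index the $N$ largest singular values. We consider only those $N$ that do not split a tie.

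Define three operators involving functions of the hidden state:

$$\mathcal Of=\int\mathbb E[\varphi(X_t)|H_t=h]f(h)\,dh,\qquad \mathcal Rg(h)=\pi(h)\,\mathbb E[g(X_t)|H_{t+1}=h],$$

$$\mathcal A_xf(h')=\int\mathbb P(h',x|h)f(h)\,dh .$$

Conditional independence gives $\mu_1=\mathcal O\pi$, $\mathcal C_{2,1}=\mathcal{OR}$ and $\mathcal C_{3,x,1}=\mathcal O\mathcal A_x\mathcal R$. Set $\Pi_\Lambda=\sum_{\alpha\in\Lambda}\sigma_\alpha^{-1}\mathcal Rv_\alpha u_\alpha^\top\mathcal O$. Then $\mathcal O\Pi_\Lambda=\mathcal U\mathcal U^\top\mathcal O$, and

$$\mathbb P(x_{1:t})\,\mu_t^\Lambda=\mathcal O\,\Pi_\Lambda\mathcal A_{x_t}\Pi_\Lambda\cdots\mathcal A_{x_1}\Pi_\Lambda\pi. \tag{1}$$

Deleting every $\Pi_\Lambda$ from (1) gives the Kalman filter. The difficulty is that $\Pi_\Lambda$ is an oblique projection, whose norm can grow with $N$.

## 3. Embeddings of Linear Dynamical Systems

### 3.1. Singular vectors of the covariance operator

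The Gaussian kernel has Hermite eigenfunctions under a Gaussian measure (Rasmussen & Williams, 2006, §4.3). We need a two-sided version of this calculation. By Gaussian integration, $\mathcal O^\top\mathcal O$ and $\mathcal R\mathcal R^\top$ have integral kernels proportional to

$$e^{-\frac12(h-h')^\top F(h-h')}\qquad\text{and}\qquad \pi(h)\pi(h')\,e^{-\frac12(h-h')^\top\tilde F(h-h')},$$

where $F=C^\top(D^{-1}+2V)^{-1}C$ and $\tilde F=\tilde C^\top(D^{-1}+2\tilde V)^{-1}\tilde C$. Let $P,Q$ solve

$$Q=(F^{-1}+P^{-1})^{-1},\qquad P-I=\big(\tilde F^{-1}+(I+Q)^{-1}\big)^{-1}. \tag{2}$$

A solution exists because the iteration started at $P=I$ is increasing and bounded. For every $D$ it satisfies

$$0\prec Q\preceq F\preceq\tfrac12C^\top V^{-1}C,\qquad 0\prec P-I\preceq\tilde F\preceq\tfrac12\tilde C^\top\tilde V^{-1}\tilde C. \tag{3}$$

Define the positive definite matrices

$$\Sigma=(P+Q)^{-1},\qquad S=(I+Q)^{-1}-\Sigma,\qquad \tilde S=P^{-1}-\Sigma .$$

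Let $\psi_0(h)=e^{-h^\top Qh/2}$, and let $\phi_0(h)\propto e^{-h^\top Ph/2}$ be scaled so that $\phi_0\psi_0$ is the density of $\mathcal N(0,\Sigma)$. Write $E_b(h)=\exp(b^\top h-\frac12b^\top\Sigma b)$. We complete the square and use the identities $QP^{-1}=\Sigma^{-1}\tilde S$ and $(F+P)^{-1}=\Sigma-P^{-1}Q\Sigma QP^{-1}$. This gives the first of the equations

$$\mathcal O^\top\mathcal O(\phi_0E_b)=c_+\psi_0E_{\Sigma^{-1}\tilde Sb},\qquad \mathcal R\mathcal R^\top(\psi_0E_b)=c_-\phi_0E_{\Sigma^{-1}Sb}, \tag{4}$$

where $c_\pm>0$ do not depend on $b$. The second follows on replacing $(P,Q,F)$ by $(I+Q,P-I,\tilde F)$.

The matrix $M=\Sigma^{-1}\tilde S\Sigma^{-1}S$ is self-adjoint and positive for the inner product defined by $S$. Let $\ell_1,\dots,\ell_d$ be $S$-orthogonal eigenvectors, with eigenvalues $q_1^2\ge\dots\ge q_d^2$. Put

$$a_i=\ell_i^\top S\ell_i,\qquad \tilde\ell_i=\Sigma^{-1}S\ell_i/a_i,\qquad \tilde a_i=q_i^2/a_i .$$

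The matrices $L,\tilde L$ with rows $\ell_i^\top,\tilde\ell_i^\top$ then satisfy

$$L\Sigma\tilde L^\top=I,\qquad LSL^\top=\operatorname{diag}(a),\qquad \tilde L\tilde S\tilde L^\top=\operatorname{diag}(\tilde a).$$

Define $\psi_\alpha$ and $\phi_\alpha$ through

$$\psi(\xi):=\psi_0E_{L^\top\xi}=\sum_\alpha\frac{\xi^\alpha}{\alpha!}\psi_\alpha,\qquad \phi(\eta):=\phi_0E_{\tilde L^\top\eta}=\sum_\alpha\frac{\eta^\alpha}{\alpha!}\phi_\alpha .$$

Since $\int\psi(\xi)\phi(\eta)=e^{\xi^\top\eta}$, the two families are biorthogonal, with $\int\psi_\alpha\phi_\alpha=\alpha!$. Equation (4) becomes $\mathcal O^\top\mathcal O\phi_\alpha=c_+\tilde a^\alpha\psi_\alpha$ and $\mathcal R\mathcal R^\top\psi_\alpha=c_-a^\alpha\phi_\alpha$. Therefore

$$u_\alpha=\frac{\mathcal O\phi_\alpha}{\sqrt{c_+\tilde a^\alpha\alpha!}},\qquad v_\alpha=\frac{\mathcal R^\top\psi_\alpha}{\sqrt{c_-a^\alpha\alpha!}}$$

are orthonormal singular vectors of $\mathcal C_{2,1}$, with singular values $\sqrt{c_+c_-}\,q^\alpha$.

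These exhaust the nonzero singular values. Indeed, if $g$ is orthogonal to every $u_\alpha$, then the bounded function $\mathcal O^\top g$ is orthogonal to $\phi_0$ times every polynomial, so it vanishes. Compactness of $\mathcal C_{2,1}$ forces $q_1<1$. Finally, $(\mathcal O\phi(\eta))(x)/u_0(x)$ is the exponential of a quadratic in $\eta$ plus a bilinear form in $(\eta,x)$ of rank $d$. We have shown the following.

**Lemma 1** *The nonzero singular values of $\mathcal C_{2,1}$ are $\sigma_\alpha=\sigma_0q^\alpha$ for $\alpha\in\mathbb N^d$. The function $u_\alpha/u_0$ is a polynomial of degree $|\alpha|$, and*

$$\mathcal O^\top u_\alpha=\sqrt{c_+\tilde a^\alpha/\alpha!}\;\psi_\alpha,\qquad \Pi_\Lambda f=\sum_{\alpha\in\Lambda}\frac{\phi_\alpha}{\alpha!}\int\psi_\alpha f. \tag{5}$$

The degree of a singular vector is thus determined by $\mathcal C_{2,1}$ alone.

### 3.2. Truncation by degree

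Let $\Lambda_n=\{\alpha:|\alpha|\le n\}$, which has $\binom{n+d}{d}$ elements. The ratios $\phi_\alpha/\phi_0$ and $\psi_\alpha/\psi_0$ with $\alpha\in\Lambda_n$ span the same space, namely all polynomials of degree at most $n$. Hence $\Pi_{\Lambda_n}$ is an *orthogonal* projection for the norm $\|\omega f\|_2$, where

$$\omega(h)=e^{h^\top Wh/2},\qquad W=\tfrac12(P-Q).$$

Equations (2) and (3) give $2W=P(F+P)^{-1}P$ and $2(I-W)=(I+Q)(\tilde F+I+Q)^{-1}(I+Q)$. So $cI\preceq W\preceq(1-c)I$, uniformly in $D$.

It remains to see that $\mathcal A_x$ is bounded in this norm. Write

$$\mathbb P(h',x|h)\propto\exp\big(-\tfrac12J(h,h')+\lambda_x(h,h')\big),$$

where $J$ is a quadratic form and $\lambda_x$ is a linear form of norm at most $K|x|$. The kernel of $\omega\mathcal A_x\omega^{-1}$ has quadratic part $J_W=J+h^\top Wh-h'^\top Wh'$. Computing the precisions of the Gaussian marginals, we find

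$$\min_{h'}J=h^\top C^\top V^{-1}Ch,\qquad \min_h\,(J+|h|^2)=h'^\top(I+\tilde C^\top\tilde V^{-1}\tilde C)h' .$$

Together with (3), these give $J_{-Q}\ge\frac12h^\top C^\top V^{-1}Ch$ and $J_P\ge\frac12h'^\top\tilde C^\top\tilde V^{-1}\tilde Ch'$. The form $J_W$ is affine in $W$, and $W$ is the midpoint of $P$ and $-Q$. Therefore

$$J_W(h,h')\ge c\,(|h|^2+|h'|^2)\qquad\text{for every }D. \tag{6}$$

This step uses the convexity of the Riccati inequality (Willems, 1971). It leads to our first main result, which is proved in Appendix A.

**Theorem 2** *There are $c,K>0$, depending on the system but not on $D$, with the following property. Let $t\ge1$ and $R=1+\max_{\tau\le t}|x_\tau|$, and suppose that*

$$\epsilon:=t\exp(KR^2-cn)\le1 .$$

*Then $\mu_t^{\Lambda_n}$ is the embedding of a signed density within $L^1$ distance $\epsilon$ of the Kalman predictive density $\mathbb P(X_{t+1}|x_{1:t})$. In particular, $\|\mu_t^{\Lambda_n}-\mu_{X_{t+1}|x_{1:t}}\|_{\mathcal F}\le\epsilon$.*

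Normalizing the signed density to have mass one removes the unknown scalar, and leaves an error of at most $4\epsilon$ when $\epsilon\le\frac12$. For data drawn from the system, $R^2=O(\log(t/\epsilon))$ with probability $1-\epsilon$. So rank $O(\log^d(t/\epsilon))$ suffices for the first $t$ predictions.

For a fixed kernel, this dependence on $\epsilon$ is optimal. Suppose that $\mu_{X_2|X_1}$ is within $\epsilon$ of some $N$-dimensional subspace with probability $1-\epsilon$. Then $\mathcal C_{2,1}=\mathbb E[\mu_{X_2|X_1}\otimes\varphi(X_1)]$ is within $2\epsilon$ of an operator of rank $N$. By Lemma 1, $N=\Omega(\log^d(1/\epsilon))$.

### 3.3. Widening the kernel

The Woodbury identity gives

$$P\tilde SP=(F^{-1}+2P^{-1})^{-1},\qquad (I+Q)S(I+Q)=\big(\tilde F^{-1}+2(I+Q)^{-1}\big)^{-1}. \tag{7}$$

So for $D\preceq I$, the ordered eigenvalues of $\tilde S$ and $S$ are comparable to those of $C^\top DC$ and $\tilde C^\top D\tilde C$ respectively. The matrices themselves agree up to $O(\|D\|^2)$.

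If $D=2sI$ with $s$ small, it follows that $s/K\le q_d\le q_1\le Ks$. The set $\Lambda_n$ indexes the largest singular values as soon as $q_1^{n+1}<q_d^n$, which holds when $K^{2n+1}s<1$. Since Theorem 2 is uniform in $D$, we obtain the following.

**Corollary 3** *There is a constant $K$ such that, for $D=2sI$ with $s\le e^{-K(n+1)}$ and $N=\binom{n+d}{d}$, the unmodified algorithm selects $\Lambda_n$. It therefore satisfies the bound of Theorem 2.*

The grouping of eigenvalues by degree is familiar from the flat limit of kernel matrices (Barthelmé & Usevich, 2021). Note that the bandwidth here *grows* with the size of the model, contrary to the usual practice in smoothing.

### 3.4. Truncation by singular value

We now keep the kernel fixed. For a unit vector $y\in\mathbb R^p$, let $Y_t=y^\top X_t$ and $\gamma=\operatorname{Cov}(Y_2,Y_1)$. Consider the conditions

$$0<\gamma^2<\operatorname{Var}\big(\mathbb E[Y_2|X_1]\big)\operatorname{Var}\big(\mathbb E[Y_1|X_2]\big),\qquad \operatorname{Cov}(Y_3,Y_1\mid X_2)\neq0. \tag{8}$$

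The first says that $Y$ is predicted much better from the whole neighboring observation than from its own neighboring value. The second is a nondegeneracy condition.

Besides $\mu_t^\Lambda$, we study the result of a single learned update applied to the *exact* embedding:

$$\nu_t^\Lambda=\beta_\infty\mathcal B_{x_t}\mathcal U^\top\mu_{X_t|x_{1:t-1}} .$$

**Theorem 4** *Suppose that (8) holds for some $y$. For every sufficiently small $s_1>0$ there is $s_*>0$ such that the following holds whenever $0<s_2<s_*$ and*

$$s_2I\preceq D-s_1yy^\top\preceq2s_2I .$$

*Let $\Lambda$ index the $N$ largest singular values. Then for all $x_1,x_2$, as $N\to\infty$,*

$$\|\mu_2^\Lambda\|_{\mathcal F}\to\infty\qquad\text{and}\qquad \mu_2^\Lambda/\|\mu_2^\Lambda\|_{\mathcal F}\to0\ \text{ weakly in }\mathcal F .$$

*The same two conclusions hold for $\nu_t^\Lambda$, for every $t\ge2$ and all $x_{1:t}$.*

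The proof is in Appendix B. The angle between the prediction and the true embedding tends to a right angle, so even the best rescaling is asymptotically no better than predicting zero. The statement about $\nu_t^\Lambda$ shows that the failure is not caused by the initial state or by accumulated error.

The mechanism is as follows. These kernels select many powers of $Y$ before they select any other direction. On powers of $Y$ alone, an update is essentially a partial sum of $\sum_j\kappa^j\mathsf h_j(\chi)\mathsf h_j(\chi')$, where $\mathsf h_j$ are the orthonormal Hermite polynomials and $\chi,\chi'$ depend on the data. The first condition in (8) makes $\kappa>1$. Theorem 2 shows that the other terms of the same degree cancel this growth, but the SVD admits them too late.

### 3.5. Reversible systems

When the two noises are independent and $A$ is symmetric, the process is time reversible. In this class we can characterize convergence completely. The proof is in Appendix C.

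**Theorem 5** *Suppose that $\varepsilon_t$ and $\varepsilon_t'$ are independent and $A=A^\top$. The unmodified algorithm satisfies $\mu_t^\Lambda\to\mu_{X_{t+1}|x_{1:t}}$ as $N\to\infty$, for every Gaussian kernel, every $t$ and all $x_{1:t}$, if and only if $A$ is positive definite or negative definite. Otherwise (8) holds for some $y$.*

In particular, the algorithm converges whenever the noises are independent and the state is scalar.

## 4. Examples

**Circling an Obstacle.** Let $d=p=2$, let $A$ be $\rho$ times a rotation by $\theta$ with $0<\rho<1$, and take $C=I$, $V=v I$ and independent noises. For every unit vector $y$ we have $\gamma=\rho\cos\theta$, and both variances in (8) equal $\rho^2/(1+v)$. The conditional covariance equals $\rho^2v\cos(2\theta)/(1+v)$. So (8) becomes

$$0<|\cos\theta|<\frac{\rho}{1+v},\qquad \cos2\theta\ne0 .$$

For instance, $\rho=0.9$, $v=0.1$ and $\theta=\pi/3$ qualify.

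With the RBF kernel, $F$ and $\tilde F$ are multiples of $I$, so $q_1=q_2$. The unmodified algorithm then selects the sets $\Lambda_n$, and it converges at every bandwidth. On the other hand, Theorem 4 applies to $D=\operatorname{diag}(s_1+s_2,s_2)$. So at every bandwidth there are units for the two sensors in which the algorithm diverges.

**The Median Heuristic.** Song et al. (2010) set the bandwidth from the median squared distance between observations. This does not prevent divergence. In the previous example, rescale the second sensor so that the kernel is isotropic with $2s=s_1+s_2$, and append a third sensor that records independent white noise. Each output is then tensored with a fixed vector, so it still diverges. Because $s$ can be taken arbitrarily small, the variance of the third sensor can be chosen to make $1/s$ the median squared distance.

## 5. Conclusion

For the linear Gaussian systems studied here, the singular vectors of the covariance operator give an exponentially accurate representation of the Kalman filter. Ranking them by singular value can nevertheless make the prediction diverge, while ranking them by degree, or widening the kernel, guarantees convergence.

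Our divergence result covers the full algorithm after two observations, and a single update from the exact state at any later time. We have not proved divergence of the full recursion for $t\ge3$, or of ridge-regularized variants. Finite-sample rates, and a substitute for degree in nonlinear systems, also remain open.

## Appendix A. Proof of Theorem 2

Let $f_\tau$ be the density of $H_\tau$ given $x_{1:\tau-1}$. Set

$$g_\tau=\omega f_\tau,\qquad \mathcal K_\tau=\frac{\omega\mathcal A_{x_\tau}\omega^{-1}}{\mathbb P(x_\tau|x_{1:\tau-1})},\qquad \mathcal K_{j:i}=\mathcal K_j\cdots\mathcal K_i,$$

so that $g_{\tau+1}=\mathcal K_\tau g_\tau$. The operator $\Pi=\omega\Pi_{\Lambda_n}\omega^{-1}$ is the orthogonal projection in $L^2(\mathbb R^d)$ onto $e^{-h^\top\Sigma^{-1}h/4}$ times the polynomials of degree at most $n$.

**Uniform Gaussian bounds.** Call a function $\exp(-\frac12z^\top\Omega z+b^\top z+b_0)$ *tame* if $cI\preceq\Omega\preceq KI$, $|b|\le KR$ and $b_0\le KR^2$. We claim that all the $g_\tau$, and the integral kernels of all the $\mathcal K_{j:i}$ with $i\le j$, are tame with the same constants.

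Each of these functions is a marginal of a Gaussian function of a path of hidden states. Its quadratic form is a sum of terms $J_W(h_k,h_{k+1})$, with the extra term $h_1^\top(I-W)h_1$ in the case of $g_\tau$. By (6), the matrix $\Omega_*$ of this form is block tridiagonal with spectrum in $[c,K]$. The precision of any marginal also has spectrum in $[c,K]$.

The Neumann series $\Omega_*^{-1}=K^{-1}\sum_m(I-\Omega_*/K)^m$ bounds the $(k,l)$ block of the inverse by $c^{-1}(1-c/K)^{|k-l|}$ (cf. Demko et al., 1984). Every block of the linear term is $O(R)$, so every block of the mean is $O(R)$. This bounds $b$.

The identity $\int g_\tau/\omega=1$ now gives $|b_0|\le KR^2$ for $g_\tau$. In particular, $g_\tau\ge e^{-KR^2}$ on the unit ball. Restricting both integrations in $\int(\mathcal K_{j:i}g_i)/\omega=1$ to unit balls gives $b_0\le KR^2$ for the kernels. This proves the claim.

**Hermite tails.** Make a uniformly conditioned linear change of variables so that $\Pi$ projects onto standard Hermite functions. The Bargmann (1961) transform sends a function on $\mathbb R^m$ with Hermite coefficients $c_\alpha$ to $\sum_\alpha c_\alpha\zeta^\alpha/\sqrt{\alpha!}$. It is an isometry onto the entire functions that are square integrable against the standard complex Gaussian measure.

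The transform of a tame function is

$$\exp\big(\tfrac12\zeta^\top(I-\Omega)(I+\Omega)^{-1}\zeta+b'^\top\zeta+b_0'\big),$$

with $|b'|\le KR$ and $b_0'\le KR^2$. The matrix here has norm at most $1-c$. We may therefore replace $\zeta$ by $\theta\zeta$ for a fixed $\theta>1$ and integrate, obtaining $\sum_\alpha\theta^{2|\alpha|}c_\alpha^2\le e^{KR^2}$. Bounding operator norms by Hilbert–Schmidt norms, we get

$$\|\mathcal K_{j:i}\|\le e^{KR^2},\qquad \|(I-\Pi)\mathcal K_{j:i}\|\le\epsilon_0,\qquad \|(I-\Pi)g_\tau\|_2\le\epsilon_0,$$

where $\epsilon_0=e^{KR^2-cn}$.

**Accumulating the errors.** Let $\hat g_1=\Pi g_1$ and $\hat g_{\tau+1}=\Pi\mathcal K_\tau\hat g_\tau$. Let $r_1=(I-\Pi)g_1$ and $r_{\tau+1}=(I-\Pi)\mathcal K_\tau\hat g_\tau$ be the discarded parts. With $\mathcal K_{\tau-1:\tau}=I$, induction gives

$$\hat g_\tau=g_\tau-\sum_{i\le\tau}\mathcal K_{\tau-1:i}\,r_i,\qquad\text{so}\qquad \|r_{\tau+1}\|_2\le\epsilon_0\Big(1+\sum_{i\le\tau}\|r_i\|_2\Big).$$

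Hence $\sum_{i\le t+1}\|r_i\|_2\le(1+\epsilon_0)^{t+1}-1\le2(t+1)\epsilon_0$ whenever $(t+1)\epsilon_0\le1$. Since $\|\omega^{-1}\|_2\le K$, the Cauchy–Schwarz inequality gives

$$\|\hat g_{t+1}/\omega-f_{t+1}\|_1\le t\,e^{KR^2-cn}$$

after enlarging $K$. By (1), $\mu_t^{\Lambda_n}=\mathcal O(\hat g_{t+1}/\omega)$. Passing from hidden densities to observed densities does not increase $L^1$ distance, which completes the proof. ∎

## Appendix B. Proof of Theorem 4

In this appendix $c$ and $K$ may also depend on $y$. The constant $K'$, and the implied constants in bounds involving $n$, may depend on everything except $N$.

### B.1. The spectrum of the kernel

Put $c_y=C^\top y$ and $\tilde c_y=\tilde C^\top y$, so that $\gamma=c_y^\top\tilde c_y$. Limits in B.1 and B.2 are taken as $s_1\to0$ and $s_2/s_1\to0$.

By (3) and (7), we have $P,\Sigma\to I$, $Q\to0$, $\tilde S/s_1\to c_yc_y^\top$ and $S/s_1\to\tilde c_y\tilde c_y^\top$. Each of $S$ and $\tilde S$ has one eigenvalue $\asymp s_1$ and $d-1$ eigenvalues $\asymp s_2$. It follows that $M/s_1^2\to\gamma c_y\tilde c_y^\top$, which has the simple eigenvalue $\gamma^2\neq0$. We can therefore scale $\ell_1$ so that

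$$\ell_1\to c_y,\qquad \tilde\ell_1\to\tilde c_y/\gamma,\qquad a_1\asymp\tilde a_1\asymp q_1\asymp s_1 .$$

Take $\ell_2,\dots,\ell_d$ to be unit vectors. They span $\mathcal V=(\Sigma\tilde\ell_1)^\perp$, whose angle with $\ell_1$ is bounded away from zero. Since $\mathcal V$ is $S$-orthogonal to $\ell_1$, we have $\det S|_{\mathcal V}\asymp\det S/a_1\asymp s_2^{d-1}$. As $S\succeq cs_2I$, all eigenvalues of $S|_{\mathcal V}$ are $\asymp s_2$.

The $S$-orthogonal vectors $\ell_2,\dots,\ell_d$ thus form a uniformly conditioned basis of $\mathcal V$. So $L$, $\tilde L$ and their inverses are bounded. Also $\tilde a_i\ge cs_2$ and $\prod_i\tilde a_i\asymp\det\tilde S$. We conclude that

$$a_i\asymp\tilde a_i\asymp q_i\asymp s_2\qquad(i\ge2). \tag{9}$$

### B.2. Generating functions

Fix $t\ge2$ and write $x=x_t$, $f=f_t$, $\Pi=\Pi_\Lambda$ and $\nu=\nu_t^\Lambda=\mathcal O\Pi\mathcal A_x\Pi f$. The density $f$ is Gaussian with covariance $\Delta\preceq\operatorname{Cov}(H_2|X_1)$. Let $G_\alpha=\int\psi_\alpha f$, and let $\mathbf e$ be the first coordinate vector. Gaussian integration gives

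$$\sum_\alpha G_\alpha\frac{\xi^\alpha}{\alpha!}=Z\exp\big(-\tfrac12\xi^\top\Xi\xi+m^\top\xi\big),$$

$$\int\psi(\zeta\mathbf e)\,\mathcal A_x\phi(\eta)=\tilde Z(\zeta)\exp\big(-\tfrac12\eta^\top\tilde\Xi\eta+(\tilde m+\zeta b)^\top\eta\big).$$

Here $Z>0$, the vectors $m,\tilde m$ are real, and $\log\tilde Z$ is a quadratic with bounded leading coefficient. The remaining quantities are

$$\Xi=L\big(\Sigma-(\Delta^{-1}+Q)^{-1}\big)L^\top,\qquad \tilde\Xi=\tilde L(\Sigma-\Gamma_{hh})\tilde L^\top,\qquad b=\tilde L\,\Gamma_{hh'}\ell_1,$$

where $\Gamma$ is the inverse of the matrix of the form $J+h^\top Ph+h'^\top Qh'$. All three are bounded and independent of the data.

The matrix $\Gamma$ tends to the covariance of $(H_2,H_3)$ given $X_2$. Consequently, uniformly in $t$,

$$\liminf\Xi_{11}\ge\operatorname{Var}(\mathbb E[Y_2|X_1]),\qquad \tilde\Xi_{11}\to\frac{\operatorname{Var}(\mathbb E[Y_1|X_2])}{\gamma^2},\qquad b_1\to\frac{\operatorname{Cov}(Y_3,Y_1|X_2)}{\gamma}.$$

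By (8), once $s_1$ and $s_2/s_1$ are small, we have

$$\kappa:=(\Xi_{11}\tilde\Xi_{11})^{1/2}\ge1+c,\qquad \Xi_{11},\ \tilde\Xi_{11},\ |b_1|\ge c .$$

Fix such an $s_1$, also small enough for B.6.

Let $n$ be the largest integer with $n\mathbf e\in\Lambda$, so that $n\to\infty$ with $N$. Then $q^\alpha>q_1^{n+1}$ for $\alpha\in\Lambda$, and $q^\alpha<q_1^n$ for $\alpha\notin\Lambda$. In particular $|\alpha|\le n$ on $\Lambda$.

### B.3. A polynomial controlled by the output

Define

$$\Phi(\zeta)=\sum_{\alpha\in\Lambda}G_\alpha\,[\eta^\alpha]\exp\big(-\tfrac12\eta^\top\tilde\Xi\eta+(\tilde m+\zeta b)^\top\eta\big).$$

This is a polynomial of degree at most $n$, and $\tilde Z\Phi=\int\psi(\zeta\mathbf e)\mathcal A_x\Pi f$. By (5), for $j\le n$,

$$[\zeta^j](\tilde Z\Phi)=\frac{\langle\nu,u_{j\mathbf e}\rangle}{\sqrt{c_+\tilde a_1^j\,j!}} .$$

Cauchy's estimate gives $|[\zeta^j]\tilde Z^{-1}|\le K'K^j/\sqrt{j!}$. Multiplying the two series, we get $|[\zeta^j]\Phi|\le K'\|\nu\|K_1^j/\sqrt{j!}$ for $j\le n$, and hence for all $j$. Here $K_1$ depends on $s_1$, but not on $s_2$, $t$ or the data. Enlarging $K_1$,

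$$|\Phi(\zeta)|+|\Phi'(\zeta)|\le K'\|\nu\|\,e^{K_1|\zeta|^2}\qquad(\zeta\in\mathbb C). \tag{10}$$

Choose $\zeta_0$ so that $m^\circ=\tilde m+\zeta_0b$ has first coordinate zero. For $\iota\in\{0,1\}$ and a standard normal variable $\mathsf Z$, define

$$\Theta_\iota(z)=\mathbb E\,\Phi^{(\iota)}\Big(\zeta_0+\mathsf Z\sqrt{(1-z)\tilde\Xi_{11}}\big/b_1\Big).$$

Only even powers of $\mathsf Z$ contribute, so this is a polynomial in $z$. Evaluating the expectation gives

$$\Theta_\iota(z)=\sum_{\alpha\in\Lambda}G_\alpha\,[\eta^\alpha]\,(b^\top\eta)^\iota\exp\big(-\tfrac12\eta^\top\tilde\Xi(z)\eta+\eta^\top m^\circ\big), \tag{11}$$

where $\tilde\Xi(z)=\tilde\Xi-(1-z)\tilde\Xi_{11}bb^\top/b_1^2$. Note that $\tilde\Xi(z)_{11}=z\,\tilde\Xi_{11}$.

By (10), there is $\varrho\in(0,1)$, independent of $s_2$, $t$ and the data, such that

$$|\Theta_\iota(z)|\le K'\|\nu\|\qquad\text{for }|z-1|\le\varrho. \tag{12}$$

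Set $r=1+\varrho/2$. Let $\vartheta>0$ be the fraction of the circle $|z|=r$ that lies in this disk, and put $\delta=\vartheta(\log r)/8$.

### B.4. Upper bounds

Write $\bar\alpha=\alpha_2+\dots+\alpha_d$. Let $\Omega$ be a complex symmetric matrix with entries bounded by $K$ and with $|\Omega_{11}|\ge c$. Let $\Psi(\xi)$ be a fixed polynomial times $\exp(-\frac12\xi^\top\Omega\xi+\xi^\top m')$ for a fixed vector $m'$. Absorbing the cross terms and the lower order terms, we have

$$|\Psi(\xi)|\le K'\exp\Big(\tfrac12\sum_i\lambda_i|\xi_i|^2\Big),$$

where $\lambda_1=e^{\delta/2}|\Omega_{11}|$ and the other $\lambda_i$ depend only on $\delta$, $c$, $K$ and $d$. Cauchy's estimate with radii $\sqrt{\alpha_i/\lambda_i}$, followed by Stirling's formula, gives

$$|[\xi^\alpha]\Psi|\le K'\,\big(e^\delta|\Omega_{11}|\big)^{\alpha_1/2}K_\delta^{\bar\alpha}\big/\sqrt{\alpha!}, \tag{13}$$

with $K_\delta$ independent of $s_2$, $t$ and the data.

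Choose $w\ge3$ so that $\kappa^w\ge K_\delta^2$ for all $t$. By (9), we can then choose $s_*$ so that $q_2\le q_1^w$. Every $\alpha\in\Lambda$ now satisfies

$$\alpha_1+w\bar\alpha<n+1. \tag{14}$$

Apply (13) to both factors of each term of (11). On $|z|=r$, the term indexed by $\alpha$ is at most $K'(e^\delta\kappa\sqrt r)^{\alpha_1}K_\delta^{2\bar\alpha}$. There are at most $(n+1)^d$ terms, so (14) gives

$$\log|\Theta_\iota(z)|\le n\big(\log(\kappa\sqrt r)+\delta\big)+O(\log n)\qquad(|z|=r). \tag{15}$$

For a fixed index $\alpha^\circ$, the integral $\int\psi_{\alpha^\circ}\mathcal A_x\phi(\eta)$ is a polynomial in $\eta$ times $\exp(-\frac12\eta^\top\tilde\Xi\eta+\tilde m^\top\eta)$. The same argument therefore gives

$$\log|\langle\nu,u_{\alpha^\circ}\rangle|\le n(\log\kappa+\delta)+O(\log n). \tag{16}$$

### B.5. The lower bound

We have $G_{j\mathbf e}=Z\,\Xi_{11}^{j/2}\sqrt{j!}\,\mathsf h_j(\chi)$, where $\chi=m_1/\sqrt{\Xi_{11}}$ does not depend on $N$. The recurrence $\sqrt j\,\mathsf h_{j-1}=\chi\mathsf h_j-\sqrt{j+1}\,\mathsf h_{j+1}$ implies

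$$|\mathsf h_{j-1}|\le\Big(\sqrt{1+1/j}+|\chi|/\sqrt j\Big)\max\big(|\mathsf h_j|,|\mathsf h_{j+1}|\big).$$

Iterating down to $\mathsf h_0=1$ shows that $|\mathsf h_j(\chi)|\ge e^{-O(\sqrt n)}$ for some $j\in\{n-1,n\}$. Write this $j$ as $2k+\iota$ with $\iota\in\{0,1\}$.

The term of (11) indexed by $\alpha$ has degree at most $(|\alpha|-\iota)/2$ in $z$. If $\bar\alpha\ge1$, then $|\alpha|\le n-2$ by (14), so this degree is less than $k$. If $\alpha=i\mathbf e$, the term vanishes unless $i\equiv\iota\pmod 2$, because $m^\circ_1=0$. Hence $\Theta_\iota$ has degree $k$, with leading coefficient

$$\theta_k=G_{j\mathbf e}\,b_1^\iota\,(-\tilde\Xi_{11}/2)^k/k!\,.$$

Since $\sqrt{(2k)!}/(2^kk!)\ge(2k+1)^{-1/2}$, we get $\log|\theta_k|\ge n\log\kappa-O(\sqrt n)$.

We finish with a classical argument for polynomials on arcs (cf. Borwein & Erdélyi, 1997). By Jensen's formula, the average of $\log|\Theta_\iota|$ over $|z|=r$ is at least $\log|\theta_k|+k\log r$. Using (12) on the arc and (15) on the rest of the circle,

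$$n\log(\kappa\sqrt r)-O(\sqrt n)\le\vartheta\log\|\nu\|+(1-\vartheta)\,n\big(\log(\kappa\sqrt r)+\delta\big).$$

By the choice of $\delta$, this gives

$$\log\|\nu\|\ge n\big(\log\kappa+\tfrac38\log r\big)-O(\sqrt n).$$

So $\|\nu\|\to\infty$. Since $\delta\le\frac18\log r$, comparison with (16) shows that $\langle\nu,u_{\alpha^\circ}\rangle/\|\nu\|\to0$ for every fixed $\alpha^\circ$. The vector $\nu$ lies in the span of the $u_\alpha$, so $\nu/\|\nu\|\to0$ weakly. This proves the statement about $\nu_t^\Lambda$.

### B.6. The learned initial state

By (1),

$$\mathbb P(x_{1:2})\,\mu_2^\Lambda-\mathbb P(x_1)\,\nu_2^\Lambda=\mathcal U\mathcal U^\top\mathcal O\mathcal A_{x_2}\Pi\mathcal A_{x_1}(\Pi\pi-\pi).$$

It suffices to show that this difference tends to zero. We use the norm $\|\omega\,\cdot\|_2$, in which $\mathcal O$ and $\mathcal A_x$ are bounded by Section 3.2.

Under $\mathcal N(0,\Sigma)$, we have $\mathbb E[E_bE_{b'}]=e^{b^\top\Sigma b'}$. Since $L$ and $\tilde L$ are bounded, comparing coefficients shows that $\psi_\alpha/\psi_0$ and $\phi_\alpha/\phi_0$ have $L^2$ norms at most $K^{|\alpha|}\sqrt{\alpha!}$ under this measure. By (5), $\|\Pi\|\le K^{n+1}$.

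Next, $\int\psi(\xi)\pi\propto\exp(\frac12\sum_ia_i\xi_i^2)$, and $a_i\le Kq_i$ by B.1. So the term indexed by $\alpha$ in the expansion (5) of $\pi$ has norm at most $K'K^{|\alpha|}q^{\alpha/2}$. When $Kq_1^{1/4}\le\frac12$, the expansion converges absolutely. Its sum is $\pi$, because $\Pi_{\Lambda_m}\pi\to\pi$. Since $q^\alpha<q_1^n$ outside $\Lambda$,

$$\|\omega(\Pi\pi-\pi)\|_2\le K'q_1^{n/4}\sum_\alpha\big(Kq_1^{1/4}\big)^{|\alpha|}\le K'q_1^{n/4}.$$

The difference is therefore at most $K'(Kq_1^{1/4})^n$. Here $K$ does not depend on $s_1$ and $q_1\asymp s_1$, so the difference tends to zero when $s_1$ is small. ∎

## Appendix C. Proof of Theorem 5

With independent noises we have $\tilde C=CA^\top$, so $A$ is invertible.

**Indefinite $A$.** Choose $y$ with $c_y\ne0$ and $\gamma=c_y^\top Ac_y=0$. Both variances in (8) are positive, because $C$ and $\tilde C$ have rank $d$. Moreover,

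$$\operatorname{Cov}(Y_3,Y_1|X_2)=(Ac_y)^\top\operatorname{Cov}(H_2|X_2)\,(Ac_y)>0 .$$

A small perturbation of $y$ makes $\gamma\ne0$ and preserves the strict inequalities. So (8) holds, and Theorem 4 rules out convergence.

**Definite $A$.** Represent hidden densities by their ratios to $\pi$, and take adjoints in $L^2(\pi)$. In an eigenbasis of $A$, the transition operator is diagonal on Hermite polynomials, and its eigenvalues are products of the eigenvalues of $A$. It therefore equals $\mathcal J\mathcal T$, where $\mathcal T$ is positive and injective and commutes with $\mathcal J$. Here $\mathcal J$ is the identity if $A\succ0$, and the reflection $h\mapsto-h$ if $A\prec0$. We also write $\mathcal J$ for the corresponding unitary on $\mathcal F$, so that $\mathcal O\mathcal J=\mathcal J\mathcal O$.

We have $\mathcal R=\mathcal J\mathcal T\mathcal O^\top$ and $\mathcal A_x=\mathcal J\mathcal T\mathcal M_x$, where $\mathcal M_x$ multiplies by the bounded function $\mathbb P(x|h)$. The operator $\mathcal Z=\mathcal O\mathcal T^{1/2}$ is compact. It is also injective, because convolution with a Gaussian is injective.

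Since $\mathcal C_{2,1}=\mathcal Z\mathcal Z^\top\mathcal J$, the $u_\alpha$ are eigenvectors of $\mathcal Z\mathcal Z^\top$ and $v_\alpha=\mathcal Ju_\alpha$. It follows that $\Pi_\Lambda\mathcal T^{1/2}=\mathcal T^{1/2}\mathcal P_N$, where

$$\mathcal P_N=\sum_{\alpha\in\Lambda}\sigma_\alpha^{-1}(\mathcal Z^\top u_\alpha)(\mathcal Z^\top u_\alpha)^\top .$$

This is the orthogonal projection onto the top $N$ eigenvectors of $\mathcal Z^\top\mathcal Z$, so $\mathcal P_N\to I$ strongly.

Let $\mathcal G_x=\mathcal J\mathcal T^{1/2}\mathcal M_x\mathcal T^{1/2}$, which is bounded. Using $\mathcal T^{1/2}1=1$, the right side of (1) becomes

$$\mathcal Z\,\mathcal P_N\mathcal G_{x_t}\mathcal P_N\cdots\mathcal G_{x_1}\mathcal P_N1 .$$

This converges to $\mathcal Z\mathcal G_{x_t}\cdots\mathcal G_{x_1}1=\mathbb P(x_{1:t})\,\mu_{X_{t+1}|x_{1:t}}$. ∎
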